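# SEAL: Optimal Pricing against Rational Feature Manipulation Explores by Itself

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sellers personalize prices using verified features and reported features that buyers can falsify at a cost. Existing regret analyses let buyers optimize against a price function that the seller does not actually use. We study buyers who see the actual rule and maximize their surplus, and we find that the exploration–exploitation tradeoff disappears. Under standard regularity conditions, no deterministic price rule is optimal, even when demand is known. When manipulation is sufficiently costly, we solve the seller's problem to second order: the price should be uniform on an explicit personalized interval. This randomization identifies demand. A policy that always announces an optimal rule for some candidate model therefore has regret bounded by the metric entropy of the model class. With $s$ relevant verified features out of $d$, its regret is $O(s\log(dT))$, and $\Omega(s\log(T/s))$ is unavoidable. If every feature is verified, the same linear demand model forces regret $\Omega(\sqrt{sT})$. For an unknown noise distribution of smoothness $m\ge3$, a variant attains regret $O(s\log(dT)+T^{1/(2m+1)})$.

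## 1 Introduction

A lender or insurer that personalizes prices draws on two kinds of data. Records can be checked, while answers on an application form can be shaded. Zou, Li and Zheng (2026), building on Liu et al. (2025), brought this distinction into dynamic pricing. Their SALE policy explores with prices that are uniform on a personalized interval, and exploits with a deterministic price corrected for manipulation. For noise of smoothness $m$, its regret is $\widetilde O(T^{(2m+3)/(4m+1)})$.

This guarantee rests on two conventions. Buyers optimize against the price function designed for truthful customers, although the seller applies a different one. They also pay to manipulate when they are not going to buy. A buyer who understands the seller's rule does neither. We ask what the seller should charge such buyers, and how quickly this can be learned.

The two answers are linked. A rational buyer shades her report in proportion to her purchase probability $q$. The surplus that she wastes is proportional to $q^2$, and the seller ultimately bears this waste. Spreading the price over a width $h$ reduces the waste at order $h$, but distorts revenue only at order $h^2$. Some randomization is therefore profitable, and the best kind turns out to be uniform. The device that SALE uses to explore is the right way to exploit.

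### 1.1 Main Contributions

First, we characterize optimal rules. Deterministic prices are strictly suboptimal at every manipulation cost (Theorem 1). For costly manipulation, we compute the optimal revenue to second order, attain it with a uniform lottery, and show that this solution is asymptotically unique (Theorem 2).

Second, we show that optimal rules explore by themselves. Our main result, Theorem 3, bounds regret against the exactly optimal rule by the metric entropy of the model class, for arbitrary sequences of verified features. Theorem 4 shows that the resulting logarithmic dependence on $T$ is sharp, and that without manipulation the regret is at least of order $\sqrt T$.

Third, we break the $\sqrt T$ barrier with sparse linear valuations and nonparametric noise (Theorem 5).

These results have limits. The manipulation cost is known, the number of reportable features is fixed, and their distribution is known up to a parametric factor. Theorems 2–5 require manipulation to be costlier than a threshold that does not depend on $T$, $d$ or $s$. The policies are not claimed to be computationally efficient. Our benchmark is the best rule against rational buyers, because the truthful oracle of earlier work is unattainable here. Smaller regret thus means faster learning, not higher revenue.

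### 1.2 Related Work

**Pricing with strategic buyers.** Our protocol and quadratic cost come from Liu et al. (2025) and Zou et al. (2026). Static screening with costly falsification is studied by Maggi and Rodríguez-Clare (1995), Tan (2023), and Perez-Richet and Skreta (2024). Braverman and Garg (2020) show that randomization helps in strategic classification. Without manipulation, a deterministic price is optimal (Myerson 1981, Riley and Zeckhauser 1983). To our knowledge, the uniform solution and its consequences for learning are new.

**Pricing with unknown demand.** Unknown price sensitivity forces regret $\Omega(\sqrt T)$ (Broder and Rusmevichientong 2012, Keskin and Zeevi 2014, Ban and Keskin 2021). With unknown noise and truthful buyers, the sharp exponent is $(2m+1)/(4m+1)$ in our notation (Fan et al. 2026), or $1/2$ under feature diversity (Chai et al. 2026). Greedy policies can succeed when exogenous covariates supply the needed variation (Qiang and Bayati 2016, Bastani et al. 2021). Here the variation comes from revenue maximization itself.

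**Related techniques.** We use the indirect-utility formulation of Rochet and Choné (1998), Nirenberg's difference quotients, and exponential weighting (Vovk 1990). Bounding decision loss by estimation error follows Foster et al. (2021). Theorem 5 elicits valuations through small lotteries, an idea due to Becker, DeGroot and Marschak (1964).

### 1.3 Organization and notation

Section 2 gives the model, Section 3 the policy, and Section 4 the guarantees. Section 5 concludes, and the proofs follow in the Supplementary Material.

Gradients are taken in the reportable features, and a subscript $p$ denotes a price derivative. Constants $c,C>0$ may change between lines. They depend only on the fixed quantities in the assumptions, and never on $T$, $d$, $s$ or the manipulability $\chi$ introduced below.

## 2 Problem Setting

A buyer has true reportable features $x\in\mathbb R^k$ and a valuation $v$, with a joint density. A *local model* consists of the density $\rho$ of $x$ and the demand curve $S(x,p)=\mathbb P(v\ge p\mid x)$ for prices $p\in[0,B]$. Write
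$$f=-S_p,\qquad R=pS,\qquad g(x)=\arg\max_pR(x,p).$$
Let $\bar v$ be the projection of $v$ onto $[0,B]$.

In period $t$, the seller observes verified features $x_{t,\mathrm V}$, which may depend arbitrarily on the past. Given the history and the seller's choices, $(x_t,v_t)$ is drawn from the local model with parameter $\theta_0(x_{t,\mathrm V})\in\Theta$. The unknown map $\theta_0$ belongs to a known class $\mathcal F$.

### 2.1 Source-Aware Feature Manipulation

After seeing the verified features, the seller commits to a *rule*. This is a Borel map $P:\mathbb R^k\times(0,1)\to[0,B]$ that is nondecreasing in its second argument. The buyer chooses a report $\tilde x$ attaining
$$U(x,v)=\max_{\tilde x}\Big\{\int_0^1\big(v-P(\tilde x,\xi)\big)^+d\xi-\frac{|\tilde x-x|^2}{2\chi}\Big\}.\tag{1}$$
We consider rules for which the maximum exists. A known cost matrix $\mathbf A/\chi$ reduces to (1) by a linear change of coordinates.

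The seller then draws $\xi\sim\mathrm{Unif}(0,1)$, posts $P(\tilde x,\xi)$, and observes $y=\mathbb I\{v\ge P(\tilde x,\xi)\}$. Let $\mathrm{Rev}$ denote the expected revenue of a rule and $\mathrm{OPT}$ its supremum. The *loss* of a rule is $\mathrm{OPT}-\mathrm{Rev}$, and
$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\big\{\mathrm{OPT}_{\theta_0(x_{t,\mathrm V})}-\mathrm{Rev}_{\theta_0(x_{t,\mathrm V})}(P_t)\big\}.$$

It is convenient to describe a rule by its surplus function $U$. Let $\mathcal U$ consist of the functions on $\mathbb R^k\times[0,B]$ such that:

- $U(x,0)=0$, and $U$ is nondecreasing and 1-Lipschitz in $v$;
- $U+|x|^2/(2\chi)$ is jointly convex in $(x,v)$.

For $U\in\mathcal U$, let $q(x,\cdot)$ be the right derivative in $v$, extended by $0$ for $v<0$ and by $1$ for $v\ge B$. It is a distribution function. Its quantile function $M(x,\cdot)$ satisfies $U(x,v)=\mathbb E_\xi(v-M(x,\xi))^+$. We call $M$ the *effective price*, since it includes the cost of manipulation.

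**Lemma 1.** *Under Assumptions 1–2 below, the following hold.*

*(i) The surplus functions of rules are exactly the members of $\mathcal U$. Each satisfies $\chi|\nabla U|^2\le2B$.*

*(ii) Almost surely, $\tilde x=x+\chi\nabla U(x,\bar v)$ and $y=\mathbb I\{\xi\le q(x,v)\}$. Moreover,*
$$\mathrm{Rev}(U)=\mathbb E\,R(x,M(x,\xi))-\frac\chi2\,\mathbb E|\nabla U(x,\bar v)|^2.\tag{2}$$

*(iii) An optimal $U^*$ exists, and every $U\in\mathcal U$ satisfies*
$$\mathrm{OPT}-\mathrm{Rev}(U)\ge\frac\chi2\,\mathbb E|\nabla U-\nabla U^*|^2.\tag{3}$$

## 3 SEAL Policy

The Self-Exploring Announced Lotteries (SEAL) policy uses two finite sets.

The set $\mathcal F_\varepsilon$ consists of maps into $\Theta$ with finite range, and approximates every member of $\mathcal F$ within $\varepsilon$ in the supremum norm. The set $\mathcal H$ consists of 1-Lipschitz functions $\mathbb R^k\to[-1,1]$. It approximates every such function, on the support of $x$, within a small constant fixed in Appendix B.2.

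The seller summarizes each period by the vector
$$Z=(3|\mathcal H|)^{-1/2}\big(h(\tilde x),\ h(\tilde x)y,\ h(\tilde x)y(1-2\xi)\big)_{h\in\mathcal H},\qquad |Z|\le1.$$
Let $\Gamma_U(\vartheta)$ be its mean under rule $U$ and local model $\vartheta$.

**Algorithm 1 (SEAL).** In each period $t$:

1. Observe $x_{t,\mathrm V}$. Draw $\theta_t\in\mathcal F_\varepsilon$ with probability $\pi_t(\theta)\propto\exp\{-\frac1{32}\sum_{j<t}\ell_j(\theta)\}$.
2. Announce an optimal rule $U_t$ for the local model $\theta_t(x_{t,\mathrm V})$.
3. Observe $Z_t$ and set $\ell_t(\theta)=|Z_t-\Gamma_{U_t}(\theta(x_{t,\mathrm V}))|^2$.

The policy has no exploration phase and never observes the true reportable features directly. The draw in step 1 serves only to aggregate models: Lemma 3 shows that the announced rule is informative whichever model is drawn.

## 4 Regret Analysis

### 4.1 Regularity Conditions

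Fix $c_0>0$ and a log-concave $C^2$ density $\rho_0$ on $\mathbb R^k$ with compact support $\mathcal X$. An example is $\rho_0\propto\prod_j(1-x_j^2)_+^3$. Fix also a convex open neighborhood $\mathcal X^+$ of $\mathcal X$.

**Assumption 1.** The feature density is $\rho=\nu\rho_0$, where $\nu\ge c_0$ and $\|\nu\|_{C^2(\mathcal X^+)}\le1/c_0$.

**Assumption 2.** On $\mathcal X^+\times[0,B]$, the derivatives of $S$ up to order three are bounded and Lipschitz, with constants $1/c_0$. Moreover, $c_0\le S\le1-c_0$, $f\ge c_0$, $c_0\le g\le B-c_0$, and
$$(g(x)-p)R_p(x,p)\ge c_0(g(x)-p)^2,\qquad|\nabla g(x)|\ge c_0.$$

A local model satisfying both assumptions is *regular*. The first displayed inequality follows from the usual condition that virtual valuations increase strongly. The second says that reportable features matter for pricing.

**Assumption 3.** The set $\Theta$ is a compact subset of a Euclidean space, and its models are regular. The map $\vartheta\mapsto(\nu_\vartheta,S_\vartheta)$ is Lipschitz into $C^2$. For all $\vartheta,\vartheta',\vartheta''\in\Theta$,
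$$\int\big\{(\nu_\vartheta-\nu_{\vartheta'})^2+(S_\vartheta-S_{\vartheta'})^2+(f_\vartheta-f_{\vartheta'})^2\big\}\big(x,g_{\vartheta''}(x)\big)\,\rho_0(x)\,dx\ge c_0|\vartheta-\vartheta'|^2.$$

Thus the feature density, together with the level and slope of demand along a price curve, determines the parameter. A deterministic price does not reveal that slope, which is why sellers normally pay to explore.

The assumptions cover $\nu\equiv1$ and $S=G(\alpha+\beta^\top x-bp)$ for linear, logit and probit links $G$, provided that $b$ and $|\beta|$ stay away from zero and the range conditions hold. Indeed, $S$ determines the index, and then $f=bG'$ determines $b$.

### 4.2 Optimal Rules

**Theorem 1.** *For every regular model and every $\chi>0$, the loss of deterministic rules is bounded away from zero.*

Any policy that prices deterministically in a positive fraction of periods therefore has linear regret.

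To describe the optimum, evaluate $S$, $f$ and $R_{pp}$ at $(x,g(x))$ and define
$$\kappa=-R_{pp},\qquad\lambda=f|\nabla g|^2,\qquad\omega=\frac\lambda\kappa,\qquad\gamma=\frac{\operatorname{div}\{\rho(x)S(x,g(x))\nabla g(x)\}}{\rho(x)},\qquad N=\frac{\gamma+\lambda\xi}\kappa.$$

**Theorem 2.** *Uniformly over regular models, as $\chi\to0$,*
$$\mathrm{OPT}=\mathbb E\,R(x,g)-\frac\chi2\,\mathbb E\big[S(x,g)|\nabla g|^2\big]+\frac{\chi^2}2\,\mathbb E[\kappa N^2]+o(\chi^2).\tag{4}$$

*(a) For each $\eta\in(0,1)$ there is a smooth function $a$ with $\mathbb E(a-\gamma/\kappa)^2\le\eta^2$ such that, for small $\chi$, the uniform lottery*
$$P(\tilde x,\xi)=g(\tilde x)+\chi a(\tilde x)+\chi\big\{\omega(\tilde x)+|\nabla g(\tilde x)|^2\big\}\xi\tag{5}$$
*loses at most $C\eta\chi^2$.*

*(b) For each $\epsilon>0$ there are $\eta,\chi_1>0$ such that, for $\chi\le\chi_1$, every rule with loss at most $\eta\chi^2$ satisfies*
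$$\mathbb E\Big(\frac{M-g}{\chi}-N\Big)^2\le\epsilon.$$

The second term in (4) is, to first order, what the seller would gain per buyer by verifying the reportable features. For linear demand, the interval in (5) has width $3\chi|\beta|^2/(8b^2)$.

### 4.3 Self-Exploration and Regret Guarantees

From now on $0<\chi\le\chi_0$, where $\chi_0$ is a sufficiently small constant. The next two lemmas concern exactly optimal rules. They have no additive remainder, so they remain useful when $\chi$ is fixed and $T\to\infty$.

**Lemma 2 (stability).** *Under Assumption 3, an optimal rule for $\vartheta'$ loses at most $C\chi^{-1}|\vartheta-\vartheta'|^2$ under $\vartheta$.*

**Lemma 3 (self-exploration).** *Under Assumption 3, if $U$ is optimal for some model in $\Theta$, then for all $\vartheta,\vartheta'\in\Theta$,*
$$c\chi|\vartheta-\vartheta'|\le|\Gamma_U(\vartheta)-\Gamma_U(\vartheta')|\le C|\vartheta-\vartheta'|.$$

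**Theorem 3.** *Under Assumption 3, for every class $\mathcal F$, every $\varepsilon>0$, and every process of verified features, SEAL satisfies*
$$\mathrm{Regret}(T)\le C\chi^{-3}\big(\log|\mathcal F_\varepsilon|+T\varepsilon^2\big).$$

For the sparse case, let $\Theta$ be a ball with center $\vartheta_0$ and radius $r_0\le1$, and let $x_{\mathrm V}\in[-1,1]^d$. Let $\mathcal F^s$ consist of the maps
$$x_{\mathrm V}\mapsto\mathrm{proj}_\Theta(\vartheta_0+\mathbf Wx_{\mathrm V}),$$
where $\mathbf W$ has entries in $[-1,1]$ and at most $s$ nonzero columns. Enumerating supports and discretizing entries gives $\log|\mathcal F^s_\varepsilon|\le Cs\log(2d/\varepsilon)$. With $\varepsilon=T^{-1/2}$,
$$\mathrm{Regret}(T)\le C\chi^{-3}s\log(2dT).$$

**Theorem 4.** *Let $\Theta$ be a ball of regular linear demands $S=\alpha+\beta^\top x-bp$ with $\nu\equiv1$, and let $1\le s\le\min\{d,T\}$.*

*(a) Every policy has worst-case regret at least $cs\log(T/s)$ over $\mathcal F^s$. This holds even if $(x_t,\bar v_t)$ is revealed after each period.*

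*(b) Suppose instead that $x$ is also verified, so that the seller observes it and the benchmark price is $g(x)$. Then every policy has worst-case regret at least $c\sqrt{sT}$.*

### 4.4 Unknown Noise Distribution

Consider now the semiparametric model
$$v=\alpha+\beta_{\mathrm V}^\top x_{\mathrm V}+\beta^\top x+z,\qquad z\sim F,\quad x\sim\rho_0,\quad x_{\mathrm V}\in[-1,1]^d,$$
with independent noise. The coefficients have bounded $\ell_1$-norm, and $\beta_{\mathrm V}$ is $s$-sparse. The first $m\ge3$ derivatives of $F$ are bounded and Lipschitz, with fixed constants. Let $\mathcal G$ be any class of such models whose local models are all regular.

We also require the Hardy inequality
$$\int|\nabla\log\rho_0|^2\varphi^2\rho_0\le C\int(\varphi^2+|\nabla\varphi|^2)\rho_0\quad\text{for Lipschitz }\varphi.\tag{6}$$
It holds for the example in Section 4.1. There each factor $r(t)=(1-t^2)^3$ satisfies $r'^2/r\le3r''+27r$, and (6) follows by integration by parts and Cauchy–Schwarz.

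**Theorem 5.** *For $0<\chi\le\chi_0$, there is a policy such that, on $\mathcal G$ and for every process of verified features,*
$$\mathrm{Regret}(T)\le C\chi^{-1}\big\{s\log(2dT)+T^{1/(2m+1)}\big\}.$$

At $m=3$ the exponent is $1/7$. Against the truthful oracle, SALE has exponent $9/13$ under its buyer model, and the sharp exponent for truthful buyers is $7/13$.

The policy of Theorem 5 uses only rules allowed by Section 2. Unlike SEAL, it perturbs the optimal rule so that fine details of the report reveal the valuation. It therefore relies more heavily on exact optimization by buyers. We do not prove a matching lower bound for its exponent.

## 5 Conclusion and Discussion

When buyers respond to the rule that they actually face, personalized randomization is part of optimal pricing, and it supplies the price variation that learning needs. Verification raises the attainable revenue but removes this variation.

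Three questions remain open. Does Lemma 2 hold for every $\chi$? Can the cost matrix be learned at the same rate? Do unperturbed optimal rules also beat $\sqrt T$ when the noise is nonparametric?

---

# Supplementary Material

For functions on $\mathcal X\times[0,B]$, write
$$\|\varphi\|^2=\int\rho_0(x)\Big\{\int_0^B|\varphi(x,v)|^2dv+|\varphi(x,B)|^2\Big\}dx.$$
In a regular model, $\|\varphi\|^2\asymp\mathbb E|\varphi(x,\bar v)|^2$ whenever $\varphi(\cdot,0)=0$.

We use two standard facts about $\rho_0$. A nonnegative function with bounded Hessian satisfies $|\nabla\rho_0|^2\le C\rho_0$, so $\sigma:=1+|\nabla\log\rho_0|$ belongs to $L^2(\rho_0)$. Log-concave densities satisfy the Poincaré inequality $\mathrm{Var}_{\rho_0}\varphi\le C\int|\nabla\varphi|^2\rho_0$ (Bobkov 1999).

## A Proofs for Optimal Rules

### A.1 Proof of Lemma 1

Let $w(\tilde x,v)$ be the integral in (1). On $[0,B]$ it is convex, nondecreasing and 1-Lipschitz in $v$, and it vanishes at $0$. Expanding the square shows that $\Phi=U+|x|^2/(2\chi)$ is a supremum of convex functions. Hence $U\in\mathcal U$.

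Conversely, given $U\in\mathcal U$, put
$$w(\tilde x,v)=\min_x\{U(x,v)+|x-\tilde x|^2/(2\chi)\}.$$
Partial minimization preserves convexity, so $w(\tilde x,\cdot)$ has all the properties just listed. It is therefore generated by a price lottery on $[0,B]$. By construction, $w(\tilde x,v)-|\tilde x-x|^2/(2\chi)\le U(x,v)$, with equality when $\tilde x/\chi\in\partial_x\Phi(x,v)$. Thus this rule has surplus $U$.

Convexity of $\Phi$ gives
$$B\ge U(x+\chi\nabla U,v)\ge U(x,v)+\tfrac\chi2|\nabla U|^2,$$
which completes (i).

The envelope theorem identifies the report and the purchase probability wherever $U$ is differentiable, hence almost surely. A buyer with $v>B$ ranks reports as one with $v=B$ does and always buys. A buyer with $v<0$ is truthful and never buys. The expected payment is consequently
$$\bar vq-U-\tfrac\chi2|\nabla U|^2=\mathbb E_\xi[M\,\mathbb I\{M\le v\}]-\tfrac\chi2|\nabla U|^2\in[0,B],\tag{7}$$
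where $U$ is evaluated at $(x,\bar v)$. Averaging proves (2).

Integration by parts gives
$$\mathbb E_\xi R(x,M)=R(x,B)-\int_0^BR_p\,q\,dp=R(x,B)-R_p(x,B)U(x,B)+\int_0^BR_{pp}\,U\,dp.\tag{8}$$
The set $\mathcal U$ is convex and, by Arzelà–Ascoli, compact under locally uniform convergence. Gradients of convergent convex functions converge almost everywhere. Hence $\mathrm{Rev}$ is continuous and has a maximizer. By (2) and (8),
$$\mathrm{Rev}((1-t)U^*+tU)=(1-t)\mathrm{OPT}+t\,\mathrm{Rev}(U)+t(1-t)\tfrac\chi2\mathbb E|\nabla U-\nabla U^*|^2.$$
The left side is at most $\mathrm{OPT}$. Letting $t\downarrow0$ proves (3). ∎

### A.2 Proof of Theorem 1

Let $U$ be optimal. Its translates $U_h=U(\cdot+h,\cdot)$ belong to $\mathcal U$. Translating the rule is equivalent to translating the density of $(x,\bar v)$, which has bounded second derivatives and compact support in $x$. Since payments are bounded,
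$$\mathrm{Rev}(U_h)+\mathrm{Rev}(U_{-h})-2\,\mathrm{Rev}(U)\ge-C|h|^2.$$
Together with (3), this gives
$$\chi\|\nabla U_h-\nabla U\|^2\le C|h|^2.\tag{9}$$

A deterministic rule has $U=(v-u(x))^+$ for a Lipschitz function $u$ with values in $[0,B]$. Suppose that such a rule is optimal. Restricting (9) to valuations between $u(x)$ and $u(x+h)$ gives
$$\int\min\{|\nabla u(x)|,|\nabla u(x+h)|\}^2\,|u(x+h)-u(x)|\,\rho_0\,dx\le C|h|^2/\chi.$$
Divide by $|h|$ and let $h\to0$ along coordinate $j$. Then $\int|\nabla u|^2|\partial_ju|\rho_0=0$ for every $j$, so $u$ equals a constant $u_0$ on $\mathcal X$.

Extend $g$ to $\mathbb R^k$ by interpolating to $B/2$ with a smooth cutoff. For small $t>0$, the function $(v-u_0-t(g-u_0))^+$ belongs to $\mathcal U$. By (2) and Assumption 2, it increases revenue by at least $c_0t\,\mathbb E(g-u_0)^2-O(t^2)>0$. This is a contradiction.

The functions of the form $(v-u)^+$ are a closed subset of the compact set $\mathcal U$, so their loss has a positive minimum. ∎

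### A.3 Proof of Theorem 2

The function $\gamma/\kappa$ has the form $A_1\cdot\nabla\log\rho_0+A_2$, with $A_1,A_2$ uniformly bounded and Lipschitz. These functions form a totally bounded subset of $L^2(\rho_0)$. Given $\eta$, we can therefore choose $a$ from a fixed finite subset of $C_c^\infty$.

In this proof, $O(\cdot)$ and $o(\cdot)$ may depend on $\eta$ but are uniform over models. The constants $c,C$ do not depend on $\eta$.

**Step 1: the response to the uniform lottery.** By the implicit function theorem, $g$, $\nabla g$ and $\omega$ have bounded Lipschitz derivatives. Use a smooth cutoff to extend $g$ and $W=\omega+|\nabla g|^2$ from a neighborhood of $\mathcal X$, interpolating to $B/2$ and $1$ respectively. For small $\chi$, (5) is then a rule. Let $U^\circ$ be its surplus.

Put $K(\tilde x,q)=\int_0^qP(\tilde x,\xi)d\xi$. Then
$$U^\circ(x,v)=\max_{q\in[0,1]}\Big[qv-\min_{\tilde x}\Big\{K(\tilde x,q)+\frac{|\tilde x-x|^2}{2\chi}\Big\}\Big].$$
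The inner problem is strongly convex, and its solution satisfies $\tilde x=x-\chi\nabla K(\tilde x,q)$. For $x$ near $\mathcal X$, this solution is Lipschitz in $(x,q)$, with
$$\tilde x(x,0)=x,\qquad\partial_q\tilde x=-\chi\nabla g+O(\chi^2),\qquad\partial_x\tilde x=\mathrm{Id}+O(\chi).$$

The $q$-derivative of the inner minimum is $M^\circ(x,q)=P(\tilde x(x,q),q)$. It satisfies
$$\partial_qM^\circ=\chi(W-|\nabla g|^2)+O(\chi^2)=\chi\omega+O(\chi^2)>0.$$
Hence $M^\circ$ is the effective price of $U^\circ$. If $Q(x,\cdot)$ denotes its distribution function, then
$$M^\circ=g+\chi(a+\omega\xi)+O(\chi^2),\qquad\nabla M^\circ=\nabla g+O(\chi),\qquad\nabla U^\circ=-Q\nabla g+O(\chi).\tag{10}$$
Let $I(x)=[M^\circ(x,0),M^\circ(x,1)]$. Its length is at most $C\chi$.

**Step 2: the revenue of the lottery.** Write $N^\circ=a+\omega\xi$ and $\bar M^\circ=\mathbb E_\xi M^\circ$. The gradient $\nabla U^\circ$ vanishes below $I(x)$ and equals $-\nabla\bar M^\circ$ above it. Also $\mathbb P(v\in I(x))=O(\chi)$. Hence
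$$\mathbb E|\nabla U^\circ|^2=\mathbb E[Q^2|\nabla g|^2]+2\,\mathbb E\big[S(x,g)\nabla g\cdot\nabla(\bar M^\circ-g)\big]+O(\chi^2).$$
For the first term,
$$\mathbb E[Q^2\mid x]=\int_0^12\xi\,S(x,M^\circ)\,d\xi=S(x,g)-2\chi f(x,g)\,\mathbb E_\xi[\xi N^\circ]+O(\chi^2).$$
By integration by parts, the second term is $-2\chi\mathbb E[\gamma N^\circ]+O(\chi^2)$. Finally,
$$R(x,M^\circ)=R(x,g)-\tfrac12\chi^2\kappa(N^\circ)^2+O(\chi^3).$$
Substituting into (2) gives
$$\mathrm{Rev}(U^\circ)=\mathbb ER(x,g)-\frac\chi2\mathbb E[S(x,g)|\nabla g|^2]+\frac{\chi^2}2\mathbb E\big[\kappa N^2-\kappa(N^\circ-N)^2\big]+O(\chi^3).\tag{11}$$

**Step 3: comparison with an arbitrary rule.** Define the Lipschitz vector field
$$Y(x,p)=\rho(x)\nabla g(x)\,\mathbb E_\xi S\big(x,\max\{p,M^\circ(x,\xi)\}\big).$$
It has compact support in $x$ and satisfies $-Y_p=\rho fQ\nabla g$ and $Y(x,B)=\rho S(x,B)\nabla g$. For any $U\in\mathcal U$, integrating by parts first in $x$ and then in $p$ gives
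$$\mathbb E[Q\nabla g\cdot\nabla U]=-\int\!\!\int_0^Bq\,\operatorname{div}Y\,dp\,dx.$$

Put $\Psi=R_p+\chi\operatorname{div}Y/\rho$. By (2) and (8),
$$\mathrm{Rev}(U)+\frac\chi2\mathbb E|\nabla U+Q\nabla g|^2=\text{const}-\mathbb E\int_0^Bq\Psi\,dp,$$
where the constant does not depend on $U$. Subtracting the same identity for $U^\circ$ and using (10) yields
$$\mathrm{Rev}(U)-\mathrm{Rev}(U^\circ)+\frac\chi2\mathbb E|\nabla U+Q\nabla g|^2=\mathbb E\int_{M^\circ}^M\Psi\,dp+O(\chi^3).\tag{12}$$

Differentiating $Y$ gives
$$\begin{aligned}\frac{\operatorname{div}Y}\rho&=\frac{\operatorname{div}(\rho\nabla g)}\rho S(x,g)+\nabla g\cdot(\nabla S)(x,g)-\lambda(1-Q)+O\big(\sigma(\chi+|p-g|)\big)\\&=\gamma+\lambda Q+O\big(\sigma(\chi+|p-g|)\big).\end{aligned}$$
Let $\hat p=M^\circ(x,Q(x,p))$, which is the projection of $p$ onto $I(x)$. By (10), $-R_p(x,\hat p)=\chi(\kappa a+\lambda Q)+O(\chi^2)$. Therefore
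$$\Psi=R_p(x,p)-R_p(x,\hat p)+\chi(\gamma-\kappa a)+O\big(\chi\sigma(\chi+|p-g|)\big).$$

For small $\chi$,
$$\{R_p(x,p)-R_p(x,\hat p)\}(p-\hat p)\le-c(p-\hat p)^2.$$
In a fixed neighborhood of $g$ this follows from $R_{pp}\le-c_0/2$. Elsewhere it follows from Assumption 2, because $R_p(x,\hat p)=O(\chi)$.

Let $\Lambda=\operatorname{dist}(M(x,\xi),I(x))$, so that $|M-M^\circ|\le\Lambda+C\chi$. Then
$$\int_{M^\circ}^M\Psi\,dp\le-c\Lambda^2+\chi|\gamma-\kappa a|(\Lambda+C\chi)+O(\chi\sigma\Lambda^2+\chi^3\sigma).$$
The middle term has mean at most $\frac c4\mathbb E\Lambda^2+C\eta\chi^2$.

The term $O(\chi\sigma\Lambda^2)$ is at most $\frac c4\Lambda^2$ where $\sigma\le\chi^{-1/2}$. Elsewhere, $\Lambda\le B$ and Young's inequality bound it by $\frac c4\Lambda^2+O(\chi^2\sigma^2)$. Since $\mathbb E[\sigma^2\mathbb I\{\sigma>\chi^{-1/2}\}]\to0$, for small $\chi$ we obtain
$$\mathrm{Rev}(U)+\frac\chi2\mathbb E|\nabla U+Q\nabla g|^2+\frac c2\mathbb E\Lambda^2\le\mathrm{Rev}(U^\circ)+C\eta\chi^2.\tag{13}$$
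This proves (a). Since $\eta$ is arbitrary, (11) then gives (4).

**Step 4: uniqueness.** Let $U$ lose at most $\eta\chi^2$, and put $\Delta=U-U^\circ$. By (13) and (10),
$$\mathbb E\Lambda^2\le C\eta\chi^2,\qquad\|\nabla\Delta\|^2\le C\eta\chi.$$

Fix a compact set $\mathcal X'\subset\operatorname{int}\mathcal X$, and let $C'$ denote constants that also depend on $\mathcal X'$. For $x\in\mathcal X'$ and $\tau\in[0,1]$, put
$$x^\tau=x+\tau\chi\,(1+\sup f/\kappa)\nabla g(x).$$
For small $\chi$, each map $x\mapsto x^\tau$ is injective with Jacobian $1+O(\chi)$. By (10), $I(x^1)$ lies above $I(x)$. For $v\in I(x)$, we thus have $U^\circ(x^1,v)=0$ and $U(x^1,v)\le\mathbb E_\xi\Lambda(x^1,\xi)$. Consequently,
$$|\Delta(x,v)|\le\mathbb E_\xi\Lambda(x^1,\xi)+C\chi\int_0^1|\nabla\Delta(x^\tau,v)|\,d\tau.$$
Cauchy–Schwarz gives
$$\int_{\mathcal X'}\int_{I(x)}|\Delta|\,dv\,dx\le C'\sqrt\eta\,\chi^2.$$

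For $h>0$, convexity in $v$ gives
$$|q(v)-Q(v)|\le\frac{|\Delta(v+h)-\Delta(v)|}h+\{q(v+h)-q(v)\}+\{Q(v+h)-Q(v)\}.$$
Hence $\int_I|q-Q|\le\frac2h\int_I|\Delta|+3h$. Also,
$$\mathbb E_\xi|M-M^\circ|=\int_0^B|q-Q|=\int_I|q-Q|+\mathbb E_\xi\Lambda.$$
Taking $h=\eta^{1/4}\chi$ gives
$$\mathbb E|M-M^\circ|\le\chi\{C'\eta^{1/4}+C\,\mathbb P(x\notin\mathcal X')\}.$$

Finally, $(M-M^\circ)^2\le\Lambda^2+C\chi|M-M^\circ|$, and $\mathbb E((M^\circ-g)/\chi-N)^2\le2\eta^2+O(\chi^2)$. Choosing first $\mathcal X'$, then $\eta$, and then $\chi_1$ proves (b). ∎

## B Proofs of Self-Exploration and Regret Guarantees

By Theorem 2(b), every optimal rule satisfies $\mathbb E(M-g)^2\le C\chi^2$ when $\chi\le\chi_0$.

### B.1 Proof of Lemma 2

Inequality (3) controls only $x$-derivatives, so it does not detect changes in $U$ that depend on $v$ alone. The next two lemmas close this gap.

**Lemma 4.** *For an optimal rule of a regular model, the extreme effective prices $L=M(x,0+)$ and $H=M(x,1-)$ satisfy*
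$$\mathbb E(g-L)^+\le C\chi,\qquad\mathbb E(H-g)^+\le C\sqrt\chi.$$

*Proof.* The function $(U-t)^+$ belongs to $\mathcal U$, and its gradient is no larger than that of $U$. By (8), it changes the first term of (2) by
$$\mathbb E\int_0^BR_p\,q\,\mathbb I\{U<t\}\,dp=t\,\mathbb E[R_p(x,L)\mathbb I\{L<B\}]+o(t).$$
Optimality and $R_p(x,B)<0$ imply $\mathbb ER_p(x,L)\le0$. Now
$$R_p(x,L)\ge c_0(g-L)^+-C(L-g)^+,\qquad(L-g)^+\le\mathbb E_\xi|M-g|.$$
This proves the first bound.

For the second, let $u=\mathbb E_\xi M=B-U(\cdot,B)$ and consider
$$\widetilde U=\max\{U,\ v-(1-t)u\}.$$
Both entries become convex after adding $|x|^2/(2\chi)$, so $\widetilde U\in\mathcal U$. With $V=\mathbb E_\xi(M-v)^+$, we have $\widetilde U-U=(tu-V)^+\in[0,tB]$. The first term of (2) changes by
$$-\mathbb E\int_0^BR_p\,(1-q)\,\mathbb I\{V<tu\}\,dp=-t\,\mathbb E[uR_p(x,H)]+o(t).$$

By convexity of the square, the manipulation cost increases by at most
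$$\chi\,\mathbb E[\nabla\widetilde U\cdot\nabla(\widetilde U-U)]=-\chi(1-t)\,\mathbb E[\nabla u\cdot\nabla(\widetilde U-U)].$$
The $v=B$ part of (9) shows that $u$ has weak second derivatives in $\operatorname{int}\mathcal X$, with $\chi\mathbb E|\nabla^2u|^2\le C$. Lemma 1 gives $\chi|\nabla u|^2\le2B$. Since $\rho$ vanishes on $\partial\mathcal X$, integration by parts bounds the last display by
$$C\chi t\,\mathbb E\big[|\nabla^2u|+\sigma|\nabla u|\big]\le Ct\sqrt\chi.$$

Optimality now gives $-\mathbb E[uR_p(x,H)]\le C\sqrt\chi$. The second bound follows from
$$-R_p(x,H)\ge c_0(H-g)^+-C\,\mathbb E_\xi|M-g|,\qquad u\ge c_0-\mathbb E_\xi|M-g|.\qquad∎$$

**Lemma 5.** *There is $\delta_0>0$ such that the following holds. If $U$ and $\widehat U$ are optimal for regular models with $\int|g-\hat g|\rho_0\le\delta_0$, then $\Delta=U-\widehat U$ satisfies $\|\Delta\|\le C\|\nabla\Delta\|$.*

*Proof.* Fix an interior point $x_0$ of $\mathcal X$ and put $v_0=g(x_0)$. The Hessian of $g$ is bounded and $|\nabla g|\ge c_0$. Hence there are $\delta_1>0$ and two balls of fixed radius near $x_0$ on which $g\ge v_0+2\delta_1$ and $g\le v_0-2\delta_1$, respectively.

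For small $\chi_0$ and $\delta_0$, Lemma 4 and Markov's inequality give sets $\Omega_+$ and $\Omega_-$, each of $\rho_0$-measure at least $c$, such that
$$L,\widehat L\ge v_0+\delta_1\ \text{ on }\Omega_+,\qquad H,\widehat H\le v_0-\delta_1\ \text{ on }\Omega_-.$$
For either set $\Omega$, the Poincaré inequality implies
$$\int\varphi^2\rho_0\le C\int|\nabla\varphi|^2\rho_0+C\int_\Omega\varphi^2\rho_0.\tag{14}$$

If $v\le v_0+\delta_1$, then $\Delta(\cdot,v)=0$ on $\Omega_+$. Thus (14) gives
$$\int_0^{v_0+\delta_1}\!\!\int\Delta^2\rho_0\,dx\,dv\le C\|\nabla\Delta\|^2.$$
If $v\ge v_0-\delta_1$, then $\Delta(\cdot,v)=\Delta(\cdot,B)$ on $\Omega_-$. Averaging over the overlap of the two ranges gives
$$\int_{\Omega_-}\Delta(\cdot,B)^2\rho_0\le C\|\nabla\Delta\|^2.$$
Applying (14) with $\Omega_-$ for each $v\in[v_0-\delta_1,B]$ completes the proof. ∎

We now prove Lemma 2. Let $U$ and $\widehat U$ be optimal for $\vartheta$ and $\vartheta'$, and write $\widehat{\mathrm{Rev}}$ for revenue under $\vartheta'$. Let $\mathcal E$ be the loss of $\widehat U$ under $\vartheta$. Inequality (3) and the optimality of $\widehat U$ give
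$$c\chi\|\nabla\Delta\|^2\le\mathcal E\le(\mathrm{Rev}-\widehat{\mathrm{Rev}})(U)-(\mathrm{Rev}-\widehat{\mathrm{Rev}})(\widehat U).\tag{15}$$
By (2), (8) and $\chi|\nabla U+\nabla\widehat U|\le C$, the right side is at most $C|\vartheta-\vartheta'|(\|\Delta\|+\|\nabla\Delta\|)$.

Also $c_0|g-\hat g|\le|R_p(x,\hat g)|\le C|\vartheta-\vartheta'|$. If $|\vartheta-\vartheta'|$ is below a small constant, Lemma 5 therefore applies. It gives $\mathcal E\le C|\vartheta-\vartheta'|\sqrt{\mathcal E/\chi}$, as required. Otherwise the bound $\mathcal E\le B$ suffices. ∎

### B.2 Proof of Lemma 3

Put $\delta=|\vartheta-\vartheta'|$. Relative to $\rho_0\,dx$ times Lebesgue measure on $[0,B]$ plus unit atoms at $0$ and $B$, the two densities of $(x,\bar v)$ differ by at most $C\delta$. This proves the upper bound.

Let $g$ and $\omega$ belong to the model for which $U$ is optimal. Let $\varphi_1,\varphi_2,\varphi_3$ be the differences of $\nu$, $\nu S$ and $\nu f$ between $\vartheta$ and $\vartheta'$, evaluated at $(x,g(x))$. Each is bounded by $C\delta$ and is $C\delta$-Lipschitz.

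Lemma 1 gives $|\tilde x-x|\le\sqrt{2B\chi}$ and
$$\mathbb E[y\mid x,v]=q,\qquad\mathbb E[y(1-2\xi)\mid x,v]=q(1-q).$$
By Theorem 2(b), in $L^1(\rho_0)$,
$$\int q(1-q)\,dv=\int_0^1(2\xi-1)M\,d\xi=\frac{\chi\omega}6+o(\chi),$$
$$\int q(1-q)|v-g|\,dv\le\tfrac12\mathbb E_\xi(M-g)^2=O(\chi^2).$$
In addition, $\mathbb E_\vartheta[q\mid x]=\mathbb E_\xi S_\vartheta(x,M)$. It follows that, for $h\in\mathcal H$ and uniformly over all three models,
$$\begin{aligned}(\mathbb E_\vartheta-\mathbb E_{\vartheta'})[h(\tilde x)]&=\int h\varphi_1\rho_0+O(\sqrt\chi)\,\delta,\\(\mathbb E_\vartheta-\mathbb E_{\vartheta'})[h(\tilde x)y]&=\int h\varphi_2\rho_0+O(\sqrt\chi)\,\delta,\\(\mathbb E_\vartheta-\mathbb E_{\vartheta'})[h(\tilde x)y(1-2\xi)]&=\frac\chi6\int h\,\omega\,\varphi_3\rho_0+o(\chi)\,\delta.\end{aligned}$$

By Assumption 3 and $\nu\ge c_0$, some $j$ satisfies $\int\varphi_j^2\rho_0\ge c\delta^2$. Choose $h\in\mathcal H$ close to $\varphi_j/(C\delta)$, and recall that $\omega\ge c$. If the mesh of $\mathcal H$ is a sufficiently small constant, the $j$th integral above is at least $c\delta$. For small $\chi_0$ the remainder is negligible. Hence one coordinate of $\Gamma_U(\vartheta)-\Gamma_U(\vartheta')$ is at least $c\chi\delta$. ∎

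### B.3 Proof of Theorem 3

We record the standard exponential-weights bound in a form that also serves Theorem 5.

**Lemma 6.** *Put $X_t(\theta)=\ell_t(\theta)-\ell_t(\theta_0)$, and let $\mathbb E_t$ condition on everything up to the announcement of rule $t$. Suppose that*
$$|X_t|\le C_1,\qquad|\mathbb E_tX_t-D_t^2|\le\epsilon_1,\qquad\mathbb E_tX_t^2\le C_1(D_t^2+\epsilon_1).$$
*Then exponential weights with rate $1/(2C_1)$ on $n$ candidates satisfy, for every candidate $\theta^\circ$,*
$$\mathbb E\sum_{t,\theta}\pi_t(\theta)D_t(\theta)^2\le4C_1\log n+2\,\mathbb E\sum_tD_t(\theta^\circ)^2+5T\epsilon_1.$$

*Proof.* Let $r=1/(2C_1)$ and $\mathcal W_t=\sum_\theta\exp\{-r\sum_{j\le t}X_j(\theta)\}$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$,
$$\mathbb E_t\log\frac{\mathcal W_t}{\mathcal W_{t-1}}\le-\frac r2\sum_\theta\pi_t(\theta)D_t(\theta)^2+\frac{3r}2\epsilon_1.$$
Sum over $t$, and use $\mathcal W_0=n$ and $\log\mathcal W_T\ge-r\sum_tX_t(\theta^\circ)$. ∎

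For SEAL, take
$$D_t(\theta)=|\Gamma_{U_t}(\theta(x_{t,\mathrm V}))-\Gamma_{U_t}(\theta_0(x_{t,\mathrm V}))|.$$
Then $\mathbb E_tX_t=D_t^2$ and $|X_t|\le4D_t\le8$. Lemma 6 applies with $C_1=16$ and $\epsilon_1=0$.

Choose $\theta^\circ$ within $\varepsilon$ of $\theta_0$. Lemma 3 holds whichever rule was drawn, so
$$c\chi^2\,\mathbb E\sum_{t,\theta}\pi_t(\theta)|\theta(x_{t,\mathrm V})-\theta_0(x_{t,\mathrm V})|^2\le64\log|\mathcal F_\varepsilon|+CT\varepsilon^2.$$
Since $\theta_t\sim\pi_t$, Lemma 2 completes the proof. ∎

### B.4 Proof of Theorem 4

Present each of the first $s$ coordinate vectors as $x_{\mathrm V}$ for $n=\lfloor T/s\rfloor$ periods. Give the parameters of these blocks independent priors. Data from other blocks then act only as independent randomization, so it suffices to treat one block.

**(a)** Fix $\beta$ and $b$ at the center of $\Theta$. Let $\alpha$ be uniform on the corresponding interval $J$ of length $2r_0$. The revenue of each rule is affine in $\alpha$, so $G(\alpha)=\mathrm{OPT}_\alpha$ is convex.

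By (4), $G$ is within $C\chi$ of $\mathbb E(\alpha+\beta^\top x)^2/(4b)$. For small $\chi_0$, the measure $G''$ therefore gives mass at least $c$ to the middle half of $J$.

In period $t$ of the block, put $\epsilon=c_1/\sqrt t$ with $c_1$ small. The laws of $(x,\bar v)$ under $\alpha\pm\epsilon$ differ only in their atoms, whose conditional masses are at least $c_0$. Their Kullback–Leibler divergence is thus $O(\epsilon^2)$. By Pinsker's inequality, the two histories are within total variation $1/2$.

For any rule, the losses under $\alpha+\epsilon$ and $\alpha-\epsilon$ sum to at least
$$G(\alpha+\epsilon)+G(\alpha-\epsilon)-2G(\alpha)=\int(\epsilon-|u-\alpha|)^+\,G''(du).$$
Integrating over those $\alpha$ with $\alpha\pm\epsilon\in J$ shows that the Bayes loss in period $t$ is at least $c\epsilon^2$. Summing over $t\le n$ gives $c\log(n+1)$ per block.

**(b)** This is the classical argument based on an uninformative price. Let $S_0$ be the central model, and put $S_1=S_0+\epsilon(g_0(x)-p)$ with $\epsilon=c_1n^{-1/4}$. Since $g_0$ is affine, $S_1$ belongs to the family. Its optimal price satisfies
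$$g_0-g_1=\frac{\epsilon g_0}{2(b+\epsilon)}\ge c\epsilon.$$

Under model $i$, a price $p$ loses at least $b(p-g_i)^2$. The divergence between the two histories is at most
$$C\epsilon^2\sum_t\mathbb E_0(p_t-g_0)^2\le C\epsilon^2\,\mathrm{Regret}_0.$$
Either $\mathrm{Regret}_0\ge\sqrt n$, or the total variation is at most $1/2$. In the latter case, $\mathrm{Regret}_0+\mathrm{Regret}_1\ge cn\epsilon^2$. Each block thus has Bayes regret at least $c\sqrt n$. ∎

## C Proof of Theorem 5

Let $\mu$ be $\rho_0\,dx$ times Lebesgue measure on $[0,B]$ plus unit atoms at $0$ and $B$. The $\mu$-density $\psi$ of $(x,\bar v)$ equals $f$ on $(0,B)$, $1-S(x,0)$ at $0$, and $S(x,B)$ at $B$.

**Lemma 7.** *For two local models from $\mathcal G$, put $D^2=\int(\psi-\hat\psi)^2d\mu$. An optimal rule for one loses at most $CD^2/\chi$ under the other.*

*Proof.* We may assume that $D$ is small. Write $\dot S=S-\hat S$, and define $\dot f$ and $\dot R$ likewise. Then $\|\dot S\|\le CD$.

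Since $\dot f$ is Lipschitz, $\sup_p|\dot f|\le C(\int\dot f^2dp)^{1/3}$. Together with $c_0|g-\hat g|\le\sup_p|\dot R_p|$, this shows that Lemma 5 applies.

The condition $|\nabla g|\ge c_0$ implies $|\beta|\ge c$. Put $e=\beta/|\beta|^2$ and $\zeta=1-e^\top\hat\beta$. The additive structure gives
$$\dot S_p+e\cdot\nabla\dot S=\zeta\hat f.$$
Integrate this identity against $\rho_0\,dx\,dp$ and move the $x$-derivative onto $\rho_0$. Since $\hat f\ge c_0$, we get $|\zeta|\le CD$. Hence, uniformly,
$$\dot f=e\cdot\nabla\dot S+O(D),\qquad\dot f_p=-e\cdot\nabla\dot f+O(D).\tag{16}$$

By (8), the linear part of the right side of (15) is
$$\int\rho_0\Big\{(B\dot f-\dot S)(x,B)\,\Delta(x,B)-\int_0^B(2\dot f+p\dot f_p)\,\Delta\,dp\Big\}dx.$$
Substitute (16) for $\dot f(x,B)$ and $\dot f_p$, and integrate by parts in $x$. By (6) and Cauchy–Schwarz, the result is at most $CD(\|\Delta\|+\|\nabla\Delta\|)$. The cost part of (15) is at most $CD\|\nabla\Delta\|$. Lemma 5 and (15) complete the proof. ∎

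**Lemma 8.** *For every $U\in\mathcal U$ and $\epsilon>0$, some rule earns at least $\mathrm{Rev}(U)-\epsilon$ in every regular model, and its report determines $(x,\bar v)$ within $\epsilon$ almost surely.*

*Proof.* Let $U_\eta=(1-\eta)U+\eta v^2/(2B)\in\mathcal U$. The function $\Phi_\eta=U_\eta+|x|^2/(2\chi)$ is strongly convex.

Choose a finite $h$-dense set of its differentiability points $(x_i,v_i)$ in $\mathcal X\times(0,B)$. Let $\tilde x_i$, $q_i>0$ and $t_i\in[0,q_iB]$ be their reports, purchase probabilities and expected payments under $U_\eta$. After adding $|x|^2/(2\chi)$, the function
$$q_iv-t_i-|x-\tilde x_i|^2/(2\chi)$$
is the tangent plane to $\Phi_\eta$ at $(x_i,v_i)$.

Move the reports by at most $h$ to make them distinct. At report $\tilde x_i$, post $t_i/q_i$ with probability $q_i$ and $B$ otherwise. At every other report, post $B$. The resulting surplus is $U_\eta+O(h)$ on $\mathcal X\times[0,B]$, with constants depending on $\chi$ and $\eta$.

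If a buyer chooses $\tilde x_i$, that tangent plane is within $O(h)$ of $\Phi_\eta(x,\bar v)$. Strong convexity then gives $|(x,\bar v)-(x_i,v_i)|=O(\sqrt h)$. Any other buyer reports truthfully and has $U_\eta(x,\bar v)=O(h)$, so $\bar v=O(\sqrt h)$.

As $h\to0$ and then $\eta\to0$, the gradients converge almost everywhere. The payments (7) therefore converge in $L^1(\mu)$, which gives convergence of revenue uniformly over regular models. ∎

To construct the policy, take a net in $\mathcal G$ that approximates $\psi$ uniformly within $\varepsilon$, for all $x_{\mathrm V}$. Functions on a bounded interval with bounded Lipschitz derivatives through order $m-1$ have supremum-norm entropy $O(\varepsilon^{-1/m})$ (Kolmogorov and Tikhomirov 1959). Hence the net can be chosen with logarithmic size at most
$$C\{s\log(2d/\varepsilon)+\varepsilon^{-1/m}\}.$$

In each period, draw a candidate by exponential weights. Round its local model to a finite $1/T$-net in $L^2(\mu)$, so that only finitely many rules occur. Announce the rule that Lemma 8 associates with its optimal $U$, with $\epsilon=1/T$.

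Decode $(\hat x,\hat v)$ from the report, rounding $\hat v$ to $0$ or $B$ when it lies within $1/T$ of either. Use the loss
$$\ell_t(\theta)=\int\psi_\theta^2\,d\mu-2\psi_\theta(\hat x,\hat v).$$

Let $D_t(\theta)^2=\int(\psi_\theta-\psi_{\theta_0})^2d\mu$. With exact observations we would have $\mathbb E_tX_t=D_t^2$ and $\mathbb E_tX_t^2\le CD_t^2$. Decoding changes the bounded variable $X_t$ by $O(1/T)$ outside an event of probability $O(1/T)$. Lemma 6 thus applies with $\epsilon_1=C/T$, and Lemmas 7–8 give
$$\mathrm{Regret}(T)\le C\chi^{-1}\big\{s\log(2d/\varepsilon)+\varepsilon^{-1/m}+T\varepsilon^2\big\}.$$
Taking $\varepsilon=T^{-m/(2m+1)}$ proves the theorem. ∎

## References

- Ban G-Y, Keskin NB (2021) Personalized dynamic pricing with machine learning. *Management Sci.* 67.
- Bastani H, Bayati M, Khosravi K (2021) Mostly exploration-free algorithms for contextual bandits. *Management Sci.* 67.
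- Becker GM, DeGroot MH, Marschak J (1964) Measuring utility by a single-response sequential method. *Behavioral Sci.* 9.
- Bobkov SG (1999) Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27.
- Braverman M, Garg S (2020) The role of randomness and noise in strategic classification. arXiv:2005.08377.
- Broder J, Rusmevichientong P (2012) Dynamic pricing under a general parametric choice model. *Oper. Res.* 60.
- Chai J, Duan Y, Fan J, Wang K (2026) Optimal semiparametric dynamic pricing with feature diversity. arXiv:2605.04207.
- Fan Y, Han Y, Lv J, Xu X, Zhou Z (2026) Harnessing unimodality in semiparametric contextual pricing via oracle price map learning. arXiv:2605.15411.
- Foster DJ, Kakade SM, Qian J, Rakhlin A (2021) The statistical complexity of interactive decision making. arXiv:2112.13487.
- Keskin NB, Zeevi A (2014) Dynamic pricing with an unknown demand model. *Oper. Res.* 62.
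- Kolmogorov AN, Tikhomirov VM (1959) ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.
- Liu P, Yang Z, Wang Z, Sun WW (2025) Contextual dynamic pricing with strategic buyers. *J. Amer. Statist. Assoc.*; arXiv:2307.04055.
- Maggi G, Rodríguez-Clare A (1995) Costly distortion of information in agency problems. *RAND J. Econom.* 26.
- Myerson RB (1981) Optimal auction design. *Math. Oper. Res.* 6.
- Perez-Richet E, Skreta V (2024) Score-based mechanisms. arXiv:2403.08031.
- Qiang S, Bayati M (2016) Dynamic pricing with demand covariates. Working paper.
- Riley J, Zeckhauser R (1983) Optimal selling strategies: When to haggle, when to hold firm. *Quart. J. Econom.* 98.
- Rochet J-C, Choné P (1998) Ironing, sweeping, and multidimensional screening. *Econometrica* 66.
- Tan (2023) Price discrimination with manipulable observables. Working paper.
- Vovk V (1990) Aggregating strategies. *Proc. COLT*.
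- Zou J, Li Y, Zheng Z (2026) SALE: Source-aware dynamic pricing with strategic buyers. arXiv:2610.22516.
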